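\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\debt}{\mathsf{debt}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Edge}{\mathsf{Edge}}
\newcommand{\Sign}{\mathsf{Sign}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Intermediate and Uncomputable Inapproximability for Bounded-Degree Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
An instance of a constraint satisfaction problem (CSP) has degree $\Delta$ if no variable occurs more than $\Delta$ times. Without a degree bound, and assuming the Unique Games Conjecture, every CSP has a computable threshold at which approximation turns from polynomial to NP-hard. We show that both parts of this picture fail for every fixed $\Delta\ge3$. Under the Exponential Time Hypothesis, there is a binary CSP for which a whole interval of approximation ratios has complexity $\exp(n^{\Theta(1/\log\log n)})$, and so is neither polynomial nor NP-hard. Moreover, unless $\mathrm P=\mathrm{NP}$, no algorithm computes the best polynomial-time ratio of a given CSP to a given precision.
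\end{abstract}

A \emph{constraint language} $\Gamma$ is a finite list of payoff functions of arity one or two over a finite domain, with rational values in $[0,1]$. A payoff function with values in $\{0,1\}$ is a \emph{predicate}. An instance is a list of $n$ constraints, each of which applies a function of $\Gamma$ to one or two variables. The task is to maximize the average payoff, and the maximum is the \emph{value} of the instance. The instance has \emph{degree $\Delta$} if every variable occurs at most $\Delta$ times. Dynamic programming solves the case $\Delta=2$, while for $\Delta=3$ even Max-Cut is APX-hard~\cite{BK99}.

Problems of small degree are the source of many explicit hardness constants. Awasthi et al.~\cite{ACKS15} reduced Vertex Cover to $k$-means with a loss proportional to the degree. Lee, Schmidt and Wright~\cite{LSW17} therefore started from the bound of Chleb\'ik and Chleb\'ikov\'a~\cite{CC06} for $4$-regular graphs, and obtained the factor $1.0013$. Other routes have since given better factors for $k$-means~\cite{CKL22}. To our knowledge, the right constant for the degree-$4$ problem is still unknown, as is the one for Max-Cut on cubic graphs. Much more is understood when the degree tends to infinity~\cite{Tre01,LM24,BGH26}.

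Without a degree bound there is a general answer. Raghavendra~\cite{Rag08} proved that, under the Unique Games Conjecture, every language has a sharp threshold: smaller ratios are achievable in polynomial time and larger ones are NP-hard. Raghavendra and Steurer~\cite{RS09} showed how to compute this threshold to any precision. A theorem of this kind for a fixed degree would replace the search for better gadgets by a calculation.

We prove that no such theorem exists. Approximation problems of intermediate complexity were known before, for example free games~\cite{AIM14}, which are dense and have growing alphabets. Here the language is fixed and the degree is the only restriction. Our languages are built for the purpose and their gaps are small. We obtain no new bound for Vertex Cover or $k$-means themselves, and our intermediate language uses payoffs other than $0$ and $1$.

The starting point is that a degree bound lets a language inspect its instance. A variable with $\Delta$ prescribed occurrences can have no others. An instance can thus be made to describe a family of permutations, and an assignment can point out where they violate the relations of a group. Related devices are known for exact satisfiability: H\"aggkvist and Hell~\cite{HH93} use locally distinct names in graphs of bounded degree, and Feder and Vardi~\cite{FV98} use inequalities to simulate computations. For approximation the difficulty is that rare violations barely affect the value, so we must understand permutations that satisfy the relations only at most points.

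For this we use Kazhdan's property (T). Kun~\cite{Kun16} showed that sofic approximations of a group with property (T) split into expanders. Kun and Thom~\cite{KT19} showed that the almost automorphisms of such an expander form a genuine finite group. Lemmas~\ref{lem:improve}--\ref{lem:sym} are versions of their results and follow their ideas. We prove them in full because we need actions that are not free, an efficient algorithm, and a bound on the order of the group. They imply that hard instances are made of finite quotients of our group. We then choose a group whose finite quotients force superpolynomial padding, or one for which their existence is undecidable. The closest uncomputability results we know concern local statistics of bounded-degree graphs~\cite{BCLV24,BCV25,LTV25}. They rest on quantum interactive proofs and are not used here.

\section{Main Result}

We prove two theorems, each for an arbitrary fixed $\Delta\ge3$.

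\begin{theorem}\label{thm:inter}
There are a language $\Gamma$ and a constant $c>0$ with the following properties on instances of degree $\Delta$.
\begin{itemize}
\item A $(1-c/2)$-approximation can be found in time $\exp(n^{O(1/\log\log n)})$.
\item 3SAT on formulas of size $N$ reduces in time $N^{O(\log\log N)}$ to distinguishing value $1$ from value at most $1-c$.
\end{itemize}
Hence, under the Exponential Time Hypothesis, achieving any ratio in $(1-c,1-c/2]$ has complexity $\exp(n^{\Theta(1/\log\log n)})$, and is neither polynomial nor NP-hard.
\end{theorem}

\begin{theorem}\label{thm:uncomp}
There is a computable sequence of languages $\Gamma_w$ of predicates and of rationals $c_w>0$ such that each $w$ falls under one of the following cases, and it is undecidable which.
\begin{itemize}
\item Every instance of degree $\Delta$ is satisfiable, and a solution can be found in polynomial time.
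\item On instances of degree $\Delta$, it is NP-hard to distinguish value $1$ from value at most $1-c_w$.
\end{itemize}
Hence, unless $\mathrm P=\mathrm{NP}$, no algorithm takes $\Gamma$ and $\eps$ and computes, within $\eps$, the supremum of the ratios achievable in polynomial time at degree $\Delta$.
\end{theorem}

Both reductions start from the following form of the PCP theorem.

\begin{theorem}[\cite{Fei98}]\label{thm:pcp}
There is a rational $\gamma_0>0$ such that 3SAT reduces in polynomial time to the following problem. Given a CNF formula with three literals per clause and five occurrences per variable, decide whether it is satisfiable or \emph{far}, meaning that every assignment falsifies at least a $\gamma_0$ fraction of the clauses.
\end{theorem}

A group with finite generating set $S$ has \emph{property (T)} if there is a $\kappa>0$ such that
\begin{equation}\label{eq:T}
\sum_{s\in S}\|v-sv\|^2\ge\kappa\|v-v_0\|^2
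\end{equation}
for every vector $v$ in every unitary representation, where $v_0$ is the projection of $v$ to the invariant vectors. Fix finite presentations $G=\langle S\mid R\rangle$ and $G_0=\langle S_0\mid R_0\rangle$ with $S_0\subseteq S$ and $R_0\subseteq R$, and a rational $\kappa\in(0,1]$ for which both groups satisfy~\eqref{eq:T}. For a homomorphism $\theta\colon G\to Q$, let $H_\theta$ be the subgroup generated by $\theta(S_0)$. Put
\[
\mu(n)=\max\{|H_\theta| : \theta\colon G\to Q,\ |Q|\le4n\}.
\]
Roughly speaking, an instance of size $n$ will be able to hold formulas of size $\mu(n)$ and no larger.

\begin{theorem}\label{thm:transfer}
From the two presentations and $\kappa$ one can compute a language $\Gamma$ and a rational $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] Given a formula as in Theorem~\ref{thm:pcp} with $N$ literal occurrences, and a surjection $\theta$ from $G$ to a finite group $Q$ with $|H_\theta|\ge N$, one can build an instance of degree $\Delta$ in time $\mathrm{poly}(|Q|)$. Its value is $1$ if the formula is satisfiable and at most $1-c$ if the formula is far.
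\item[(b)] On all instances of degree $\Delta$, a $(1-c/2)$-approximation can be found in time $4^{\mu(n)}\mathrm{poly}(n)$. If $\mu\equiv1$, the assignment found has value $1$.
\end{enumerate}
\end{theorem}

We first define an auxiliary labelling problem. An \emph{$S$-system} is a finite set of \emph{points} with a permutation $x\mapsto xs$ for every $s\in S$. Words act on the right, letter by letter. The \emph{edge} $(x,s)$ joins $x$ and $xs$. A point $x$ is a \emph{defect} for $R$ if $xr\ne x$ for some $r\in R$.

Let $\langle S'\mid R'\rangle$ be a disjoint copy of $\langle S\mid R\rangle$, let $p,q$ be new letters, and set
\[
\Sigma=S\cup S'\cup\{p,q\},\qquad \cR=R\cup R'\cup\{ss's^{-1}s'^{-1}:s\in S,\ s'\in S'\}.
\]
Let $\ell$ be the total length of the words in $\cR$. A \emph{signed system} is a $\Sigma$-system in which each point has a sign in $\{0,1\}$. Its defects are taken with respect to $\cR$. The \emph{neighbours} of $x$ are the points $xa$ with $a\in\Sigma^\pm=\Sigma\cup\Sigma^{-1}$.

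A \emph{labelling} gives each point a bit $z(x)$ and two colours $\alpha(x),\beta(x)\in\{1,\dots,k\}$. We say that a point $x$
\begin{itemize}
\item is \emph{torn} if $\alpha(xs')\ne\alpha(x)$ for some $s'\in S'$, or $\beta(xs)\ne\beta(x)$ for some $s\in S_0$;
\item is \emph{excused} if $\alpha(xs)\ne\alpha(x)$ for some $s\in S$, or $\beta(y)\ne\beta(x)$ for some $y\in\{xq,xp,xp^{-1}\}$;
\item \emph{passes} if $z(x)=z(xq)$ and $z(y)$ equals the sign of $y$ for some $y\in\{x,xp,xp^{-1}\}$, and \emph{fails} otherwise.
\end{itemize}
A point costs $W$ if it is torn, plus $1$ if it fails without being excused. Here
\[
h=\kappa/400,\qquad \lambda=h^2/(8|S|),\qquad C=6/\lambda,\qquad W=\lceil 2(2|\Sigma|+1)|S|C\rceil.
\]
The following lemma is proved in Section~\ref{sec:label}.

\begin{lemma}\label{lem:label}
For every rational $\eps>0$ one can compute $k$ and $\eta>0$ with the following property. Given a signed system with $n$ points and at most $\eta n$ defects, one can find in time $4^{\mu(n)}\mathrm{poly}(n)$ a labelling whose cost exceeds the minimum by at most $\eps n$. If $\mu\equiv1$, its cost is at most $\eps n$.
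\end{lemma}

We now construct $\Gamma$. The idea is that defects and missing edges supply credit, which travels along edges and pays for the cost of a labelling. Let $\gamma=\gamma_0/30$, and fix $\eps\le\gamma/(5\Delta|\Sigma|)$ with $1/\eps$ a positive integer. Take $k$ and $\eta$ from Lemma~\ref{lem:label} for $\eps/2$, and set
\begin{gather*}
K=\big\lceil\max\{\ell(W+1)/\eta,\ 6(W+1)^2/\eps\}\big\rceil,\\
M=2(2|\Sigma|+1)(W+1)+2K\ell+4K|\Sigma|,\qquad c=2\eps/M.
\end{gather*}
A \emph{record} $\omega$ describes a point and consists of
\begin{itemize}
\item an entry $(\text{sign},z,\alpha,\beta)$ for the point itself, and one for its $a$-neighbour for each $a\in\Sigma^\pm$;
\item a \emph{name} $\nu_u\in\{0,\dots,2|\cR|+1\}$ for each suffix $u$ of a word in $\cR$, including the empty word $\emptyset$;
\item an \emph{outflow} $f_a\in\eps\mathbb Z\cap[-K,K]$ for each $a\in\Sigma^\pm$.
\end{itemize}
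The entries determine a cost $\cost(\omega)$. The record \emph{reports} if $\nu_r\ne\nu_\emptyset$ for some $r\in\cR$. Define
\[
\debt(\omega)=\max\Big\{0,\ \cost(\omega)+\sum_{a}f_a-\eps-K\cdot[\omega\text{ reports}]\Big\}\le M.
\]
For $a\in\Sigma^\pm$, say that $\omega$ \emph{sees $\omega'$ along $a$} if the $a$-entry of $\omega$ is the own entry of $\omega'$, $f_a(\omega)=-f_{a^{-1}}(\omega')$, and $\nu_{au}(\omega)=\nu_u(\omega')$ for every suffix $au$ that begins with $a$.

The language has binary functions $\Path_1,\dots,\Path_{J-1}$, where $J=2|\Sigma|-1$, binary functions $\Edge_s$ for $s\in\Sigma$, and unary functions $\Sign_0,\Sign_1$. Each argument of each function is a \emph{slot}, except that $\Sign_0$ and $\Sign_1$ share one slot. We divide the slots among \emph{positions} $1,\dots,J$. The two slots of $\Path_i$ go to positions $i$ and $i+1$. The other $J+2$ slots are distributed so that every position has three. Finally, each position gets $\Delta-3$ further slots, belonging to new unary functions.

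The domain consists of the records, two symbols $\leftarrow$ and $\rightarrow$, and a symbol $\bot_X$ for every set $X$ of slots that does not contain all slots of any position. A constraint is \emph{violated}, and pays $0$, in the following cases.
\begin{enumerate}
\item Some argument is $\bot_X$, and its slot is not in $X$.
\item It is $\Path_i(u,v)$, and one of these holds: $u$ and $v$ are different records; $u={\rightarrow}$ and $v$ is a record or $\leftarrow$; $v={\leftarrow}$ and $u$ is a record or $\rightarrow$; $i=1$ and $u={\leftarrow}$; $i=J-1$ and $v={\rightarrow}$.
\item It is $\Edge_s(\omega,\omega')$ for two records, and $\omega$ does not see $\omega'$ along $s$ or $\omega'$ does not see $\omega$ along $s^{-1}$.
\item It is $\Sign_b(\omega)$ for a record whose own sign is not $b$.
\end{enumerate}
In all other cases the payoff is $1$, except that $\Sign_b$ pays $1-\debt(\omega)/M$ on a record $\omega$. The \emph{loss} of an assignment is the number of constraints minus the total payoff.

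Consider any instance of degree $\Delta$. A variable is \emph{regular} if it fills all $\Delta$ slots of some position. By the degree bound it then has no other occurrence. A \emph{point} is a sequence of regular variables of positions $1,\dots,J$, joined consecutively by $\Path$ constraints. Different points are disjoint. On the set $V$ of points, the $\Sign$ constraints define signs and the $\Edge_s$ constraints define partial injections $x\mapsto xs$. In this partial system, $x$ also counts as a defect if $xr$ is undefined for some $r\in\cR$, and a point with a missing neighbour costs $W+1$.

For $T\subseteq V$, let $\bad(T)$ be the number of defects in $T$ plus the number of pairs $(x,a)\in T\times\Sigma^\pm$ for which $xa$ is undefined or outside $T$. Let $\opt(T)$ be the minimum, over all labellings, of the total cost of those points of $T$ whose neighbours all exist and lie in $T$. For a labelling $\Lambda$, let $\cost_\Lambda(T)$ be the total cost of the points of $T$, and put
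\[
D_\Lambda(T)=\cost_\Lambda(T)-\eps|T|-K\,\bad(T),\qquad D^*(T)=\opt(T)-\eps|T|-K\,\bad(T).
\]

The instance of Theorem~\ref{thm:transfer}(a) encodes the following signed system on $V=Q$. A letter $s\in S$ acts by $x\mapsto x\theta(s)$, and its copy in $S'$ acts by $x\mapsto\theta(s)^{-1}x$. There are no defects. In each coset $xH_\theta$ we place $\lfloor|H_\theta|/N\rfloor$ disjoint copies of the formula, using one point per literal occurrence. These cover at least half of the coset. The sign of an occurrence is the value that makes its literal true. The letter $p$ cycles the three occurrences in a clause, and $q$ cycles the five occurrences of a variable. Unused points have sign $0$ and are fixed by $p$ and $q$. With $J$ variables per point, the instance has at most $2\Delta|\Sigma||V|$ constraints.

\subsection{Completeness}

\begin{lemma}\label{lem:complete}
Given an instance of degree $\Delta$ and a labelling $\Lambda$ of its points, one can find in polynomial time a set $T\subseteq V$ that maximizes $D_\Lambda$, and an assignment with loss at most $D_\Lambda(T)/M$.
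\end{lemma}
\begin{proof}
Give each irregular variable the value $\bot_X$, where $X$ is the set of slots it fills. Consider a regular variable that belongs to no point. Following the $\Path$ constraints from it leads to an irregular variable in at least one direction. Give it $\leftarrow$ if this happens towards smaller positions, and $\rightarrow$ otherwise. No constraint on these variables is violated.

All variables of a point $x$ get the same record. Its entries are the true signs and labels, and are arbitrary for missing neighbours. Greedily name the points by $1,\dots,2|\cR|+1$ so that $x$ and $xr$ have different names whenever $r\in\cR$ and $xr\ne x$. Let $\nu_u$ be the name of $xu$, or $0$ if $xu$ is undefined. Then exactly the defects report. Set $f_a=-K$ if $xa$ is undefined.

It remains to choose a flow of capacity $K$ on the existing edges. Let $d(x)$ be $\cost_\Lambda(\{x\})-\eps$, minus $K$ if $x$ is a defect, minus $K$ for each missing neighbour. The debt at $x$ is at most the positive part of $d(x)$ plus the net flow out of $x$. By the max-flow min-cut theorem, the least possible sum of these positive parts is the maximum over $T$ of $\sum_{x\in T}d(x)$ minus $K$ times the number of edges between $T$ and $V\setminus T$. This is $\max_TD_\Lambda(T)$. One flow computation gives the maximizer and an optimal flow with values in $\eps\mathbb Z$. No constraint is violated, so the loss is the total debt divided by $M$.
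\end{proof}

If the formula is satisfiable, use constant colours, let $z$ follow a satisfying assignment, and put $z=0$ on unused points. This labelling has cost $0$, so the instance has value $1$.

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
In an instance of degree $\Delta$, every assignment has loss at least $D^*(T)/M$ for every $T\subseteq V$.
\end{lemma}
\begin{proof}
Suppose that $v$ constraints are violated. Call a point \emph{damaged} if one of its variables occurs in one of them. At most $2v$ points are damaged. An undamaged point carries no $\bot_X$ by rule~1. It carries no arrow either, because by rule~2 the arrow would propagate to the end of the path, where it is forbidden. So it carries a single record, which has the right sign. The own entries of these records define a labelling, which we extend arbitrarily.

We sum the terms of the debt over the undamaged points of $T$.
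\begin{itemize}
\item At most $2v(2|\Sigma|+1)$ points are damaged or have a damaged neighbour. So the costs of the records sum to at least $\opt(T)-2v(2|\Sigma|+1)(W+1)$.
\item If $x$ reports and is not a defect, then the closed walk from $x$ along some $r\in\cR$ meets a damaged point. At most $2v\ell$ points $x$ have such a walk.
\item Outflows cancel between undamaged points of $T$. Every other outflow is at least $-K$. It either belongs to a pair counted by $\bad(T)$ or is one of at most $4v|\Sigma|$ outflows towards damaged points.
\end{itemize}
The total debt of these points is therefore at least $D^*(T)-Mv$. The loss is at least $v+(D^*(T)-Mv)/M$.
\end{proof}

Next we show that colours are of little use inside expanders. In an $S$-system, let $\partial T$ be the number of edges with exactly one end in $T$. The Laplacian $\cL$ is given by $\langle\cL f,f\rangle=\sum_{x,s}(f(x)-f(xs))^2$. For a set $P$, let $\lambda_2(P)$ be the second smallest eigenvalue of the principal submatrix of $\cL$ on $P$, with $\lambda_2(P)=\infty$ if $|P|=1$. Call $P$ a \emph{$\delta$-block} if $\partial P\le\delta|P|$ and the following holds. Whenever $P$ is coloured so that $b$ edges inside $P$ are bichromatic, the largest colour class misses at most $C(b+\delta|P|)$ points. We use the same terms for $S'$ and $S_0$.

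\begin{lemma}\label{lem:block}
If $\partial P\le\delta|P|$ and $\lambda_2(P)\ge\lambda$, then $P$ is a $\delta$-block.
\end{lemma}
\begin{proof}
Suppose that the largest class misses $u>0$ points. Then some union $U$ of classes has $u/3\le|U|\le|P|/2$. Indeed, if one class has at least half of the points, take its complement. Otherwise the classes split into two groups with at least $|P|/3$ points each. Every $f=a1_U+a'1_{P\setminus U}$ satisfies $\langle\cL f,f\rangle\le2(b+\partial P)(a^2+a'^2)$ and $\|f\|^2\ge|U|(a^2+a'^2)$. Hence $\lambda\le2(b+\partial P)/|U|$, which gives $u\le C(b+\partial P)$.
\end{proof}

Let $\cP$ and $\cP_0$ be partitions of a signed system. A point $x$ is \emph{inner} if its $\cP$-part contains $xs$ for all $s\in S$, and its $\cP_0$-part contains $xq$, $xp$ and $xp^{-1}$.

\begin{lemma}\label{lem:colours}
Let the system have $n$ points. Suppose that every part of $\cP$ is a singleton or a $\delta$-block for $S'$, and every part of $\cP_0$ is a singleton or a $\delta$-block for $S_0$. Then in any labelling, the number of failing inner points is at most the cost plus $W\delta n$.
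\end{lemma}
\begin{proof}
Let $u$ points be torn. Fix a most frequent value of $\alpha$ in each part of $\cP$, and one of $\beta$ in each part of $\cP_0$. At most $2C(|S|u+\delta n)$ points deviate from one of these values. An inner point is excused only if it or one of its neighbours deviates. So at most $Wu+W\delta n$ inner points are excused. Each of the other failing points adds $1$ to the cost $Wu$ of the torn points.
\end{proof}

Now let the formula be far. Take $\cP=\{Q\}$, and let $\cP_0$ consist of the cosets of $H_\theta$. These sets carry transitive actions of $\langle S'\mid R'\rangle$ and of $G_0$ respectively, so they are $0$-blocks by~\eqref{eq:T} and Lemma~\ref{lem:block}. All points are inner. If $f$ points fail in a copy of the formula, then reading each variable from one of its occurrences falsifies at most $5f$ clauses. Thus $f\ge\gamma_0N/15$, and Lemma~\ref{lem:colours} gives $\opt(V)\ge\gamma|V|$. Since $\bad(V)=0$, Lemma~\ref{lem:sound} bounds the value by
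\[
1-\frac{\gamma-\eps}{2\Delta|\Sigma|M}\le1-c.
\]
This proves Theorem~\ref{thm:transfer}(a).

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(b)]
Start with any labelling $\Lambda$ of $V$, and find a maximizer $T$ of $D_\Lambda$. If $D_\Lambda(T)=0$, Lemma~\ref{lem:complete} gives an assignment of value $1$. Otherwise $\bad(T)\le(W+1)|T|/K$. Keep the edges inside $T$ and complete them arbitrarily to permutations of $T$. Each new edge lies on at most $\ell$ walks along words of $\cR$. So the resulting signed system has at most $\ell\,\bad(T)\le\eta|T|$ defects. Its minimum cost is at most $\opt(T)+(W+1)\bad(T)$.

Apply Lemma~\ref{lem:label} to this system, and substitute the result for $\Lambda$ on $T$. Restoring the original edges adds at most $(W+1)\bad(T)$ to the cost in $T$, and the cost outside $T$ grows by at most the same amount. As $3(W+1)\bad(T)\le\eps|T|/2$, the total cost changes by at most
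\begin{equation}\label{eq:change}
\opt(T)+\eps|T|-\cost_\Lambda(T).
\end{equation}
If the total cost decreases, keep the new labelling and repeat. This happens at most $(W+1)|V|$ times.

Otherwise, output the assignment that Lemma~\ref{lem:complete} gives for $\Lambda$. Now~\eqref{eq:change} is nonnegative, so $D_\Lambda(T)\le D^*(T)+\eps|V|$. By Lemma~\ref{lem:sound}, our total payoff is within $\eps|V|/M$ of the optimum. The optimum is at least $|V|$, because our assignment satisfies all $\Path$ constraints. The ratio is thus at least $1-\eps/M=1-c/2$.

If $\mu\equiv1$, the term $\opt(T)$ can be dropped from~\eqref{eq:change}. Then $D_\Lambda(T)>0$ forces a decrease, so the algorithm can only end with value $1$.
\end{proof}

\subsection{The Groups}

For a ring $A$ with identity, the Steinberg group $\St_4(A)$ has generators $x_{ij}(a)$ for $a\in A$ and distinct $i,j\in\{1,2,3,4\}$. Its relations are
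\begin{gather*}
x_{ij}(a)x_{ij}(b)=x_{ij}(a+b),\qquad [x_{ij}(a),x_{jl}(b)]=x_{il}(ab)\ \text{ if } i\ne l,\\
[x_{ij}(a),x_{i'j'}(b)]=1\ \text{ if } j\ne i' \text{ and } i\ne j'.
\end{gather*}

\begin{theorem}\label{thm:cited}
The following results are known.
\begin{enumerate}
\item[(a)] If $A$ is finitely generated, then $\St_4(A)$ has property (T)~\cite{EJ10}.
\item[(b)] If $A$ is finitely presented, then so is $\St_4(A)$~\cite{KM99}.
\item[(c)] If $A$ is a finite field, then $\St_4(A)\cong\mathrm{SL}_4(A)$~\cite{Ste68}.
\item[(d)] There is a finitely presented group $\Pi$ for which it is undecidable whether a given word is trivial in every finite quotient (\cite{Slo81}, see~\cite{BW15}).
\end{enumerate}
\end{theorem}

Let $A$ be a free associative $\F_2$-algebra on finitely many generators, one of which is called $t$. Let $S$ consist of the $x_{ij}(a)$ in which $a$ is $1$ or a generator, and let $S_0$ consist of those with $a\in\{1,t\}$. These sets generate $\St_4(A)$ and $G_0=\St_4(\F_2[t])$. Fix finite presentations on them, with relators $R_A$ and $R_0$, and a $\kappa$ that works for both. For a finite set $E\subseteq A$, let $R$ consist of $R_A$, $R_0$ and a word for $x_{12}(e)$ for each $e\in E$. Such words can be computed from the relations above. The group $G=\langle S\mid R\rangle$ is a quotient of $\St_4(A)$, so it satisfies~\eqref{eq:T} with the same $\kappa$.

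An algebra homomorphism $A\to B$ that kills $E$ gives a homomorphism $\theta\colon G\to\mathrm{GL}_4(B)$ by elementary matrices. If $t$ generates a subalgebra of dimension $m$ in $B$, then $|H_\theta|\ge2^m$.

Conversely, let $\theta\colon G\to Q$ with $Q$ finite, and put $I_{ij}=\{a:\theta(x_{ij}(a))=1\}$. These additive groups satisfy $I_{ij}A\subseteq I_{il}$ and $AI_{jl}\subseteq I_{il}$ for distinct $i,j,l$. So they all equal one two-sided ideal $I\supseteq E$, and $B=A/I$ has at most $|Q|$ elements. The group $H_\theta$ is a quotient of $\St_4(B_0)$, where $B_0$ is the image of $\F_2[t]$ in $B$.

\begin{proof}[Proof of Theorem~\ref{thm:inter}]
Take generators $t,\sigma,\sigma'$, and let $E$ express $\sigma\sigma'=\sigma'\sigma=1$ and $\sigma t=t^2\sigma$.

We first bound $\mu(n)$. Let $|Q|\le4n$, define $B$ and $B_0$ as above, and let $m=\dim B_0$. Conjugation by $\sigma$ acts on $B_0$ as squaring, so $B_0$ has no nonzero nilpotent elements. Thus $B_0$ is a product of fields $F_1,F_2,\dots$ that come from distinct irreducible polynomials, of degrees $d_1,d_2,\dots$. Let $e_r$ be the identity of $F_r$. Right multiplication by $t$ is a linear map of the left $F_r$-vector space $e_rB$. For $0\le j<d_r$, the element $e_r\sigma^j$ is an eigenvector with eigenvalue $(e_rt)^{2^j}$, and these eigenvalues are distinct. The irreducible polynomials of degree at most $\log_2m-2$ have total degree at most $m/2$. Hence, for $m\ge1$,
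\[
\log_2(4n)\ge\dim B\ge\sum_rd_r^2\ge\frac m2(\log_2m-2),
\]
and $m=O(\log n/\log\log n)$.

If $a$ and $b$ lie in different fields, with $b\in F_r$, then $x_{ij}(a)$ commutes with $x_{i'j'}(b)$ in $\St_4(B_0)$. This is immediate from $ab=ba=0$ unless $(i',j')=(j,i)$. In that case it follows by writing $x_{ji}(b)=[x_{jl}(b),x_{li}(e_r)]$. So Theorem~\ref{thm:cited}(c) gives $|H_\theta|\le\prod_r|F_r|^{16}=2^{16m}$. Therefore $\mu(n)\le n^{O(1/\log\log n)}$, and Theorem~\ref{thm:transfer}(b) gives the algorithm.

For the reduction, let $d\ge1$ be minimal with $m:=2^d\ge\log_2N$. Squaring is an automorphism of $B_0=\F_2[t]/(t^m-t)$ whose $d$th power is the identity. Let $B=\bigoplus_{j<d}B_0\sigma^j$, with $\sigma^d=1$ and $\sigma a=a^2\sigma$. The image $Q$ of $G$ in $\mathrm{GL}_4(B)$ has at most $2^{16md}=N^{O(\log\log N)}$ elements and can be listed by breadth-first search. Since $|H_\theta|\ge2^m\ge N$, Theorems~\ref{thm:pcp} and~\ref{thm:transfer}(a) apply.

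Finally, for a ratio in the stated interval, either NP-hardness or an algorithm with running time $\exp(n^{o(1/\log\log n)})$ would solve 3SAT in time $\exp(N^{o(1)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uncomp}]
Let $w$ be a word in the group $\Pi$ of Theorem~\ref{thm:cited}(d). The generators of $A$ are $t,y_1,y_2,y_3,y_4$, the generators of $\Pi$, and their formal inverses. The set $E$ expresses the inverse laws, the relations of $\Pi$, and
\begin{equation}\label{eq:w}
y_1(w-1)y_2+y_3(w-1)y_4=1.
\end{equation}
Only $E$ depends on $w$, so the language and the constant $c_w$ of Theorem~\ref{thm:transfer} are computable from $w$. We obtain $\Gamma_w$ by replacing all payoffs below $1$ by $0$. This preserves assignments of value $1$ and increases no value.

Suppose that $w$ is trivial in every finite quotient of $\Pi$. In a finite quotient of $A$ that kills $E$ we then have $w=1$, and hence $0=1$ by~\eqref{eq:w}. So $\mu\equiv1$, and the first case holds.

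Otherwise, take a quotient of $\Pi$ of finite order $d$ in which $w\ne1$. In its regular representation over $\F_2$, the matrix $w-1$ has rank at least $\lceil d/2\rceil$. So~\eqref{eq:w} has a solution in $d\times d$ matrices. This maps $A$ to the algebra of $d\times d$ matrices over $\F_2[t]/(t^m)$, where $m=\lceil\log_2N\rceil$. Now $|H_\theta|\ge N$ and $|Q|\le2^{16d^2m}=\mathrm{poly}(N)$, so the second case holds.
\end{proof}

\section{Proof of Lemma~\ref{lem:label}}\label{sec:label}

In the first two subsections we consider $S$-systems and defects for $R$. The same proofs apply to $\langle S'\mid R'\rangle$ and to $G_0$. The letters $\eps$ and $\eta$ are free parameters again. All constants are computable from the presentations, $\kappa$ and the requested accuracy.

\subsection{Decomposition}

For $f\ge0$, the Cauchy--Schwarz inequality gives the usual estimate
\begin{equation}\label{eq:cheeger}
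\int_0^\infty\partial\{f^2>\tau\}\,d\tau=\sum_{x,s}|f(x)^2-f(xs)^2|\le2\sqrt{|S|\langle\cL f,f\rangle}\,\|f\|.
\end{equation}

\begin{lemma}\label{lem:improve}
For every $\eps>0$ there is a finite set $Z_\eps$ of words, all trivial in $G$, with the following property. Let $T\ne\emptyset$ be a set of points, each fixed by all of $Z_\eps$, with $\partial T\le h|T|$. Then one can find in polynomial time a set $T'$ with $|T\triangle T'|\le|T|/20$ and $\partial T'\le\eps|T|$.
\end{lemma}
\begin{proof}
In any unitary representation of the free group on $S$, let $\cL=\sum_s(1-s)^*(1-s)$ and $\cM=1-\cL/(4|S|)$. Then $\cM$ is an averaging operator with spectrum in $[0,1]$. Fix $j\ge72|S|^2/\eps^2$. In a representation of $G$, inequality~\eqref{eq:T} gives $\|\cM^jv-v\|^2\le\|v-v_0\|^2\le\langle\cL v,v\rangle/\kappa$. By compactness (see Appendix~\ref{app}), there is a finite set $Z_\eps$ of trivial words such that
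\begin{equation}\label{eq:compact}
\|\cM^jv-v\|^2\le\langle\cL v,v\rangle/\kappa+\|v\|^2/400
\end{equation}
for every real function $v$ on an $S$-system that is invariant under $Z_\eps$.

Hence $f=\cM^j1_T$ satisfies $\|f-1_T\|^2\le|T|/200$. For every $\tau\in[1/9,4/9]$, the set $\{f^2>\tau\}$ therefore differs from $T$ in at most $9|T|/200$ points. Since $(1-y)y^{2j}\le1/(2j)$ on $[0,1]$, we also have $\langle\cL f,f\rangle\le2|S||T|/j$. By~\eqref{eq:cheeger}, one of these level sets has boundary at most $6|S|\sqrt{2/j}\,|T|\le\eps|T|$.
\end{proof}

Each word in $Z_\eps$ is a product of conjugates of relators and their inverses. So the number of points not fixed by $Z_\eps$ is at most a constant $C_\eps$ times the number of defects.

\begin{lemma}\label{lem:decomp}
For every $\eps>0$ there is an $\eta>0$ such that, in a system with $n$ points and at most $\eta n$ defects, one can find in polynomial time disjoint $\eps$-blocks that cover all but $\eps n$ points.
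\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:improve} with a parameter $\eps'$. Let $Y$ initially be the set of points fixed by $Z_{\eps'}$. As long as $Y\ne\emptyset$ and $\partial Y\le h|Y|$, put $T=Y$ and do the following. Compute $T'$ and let $P=T'\cap Y$, so that $0.95|T|\le|P|\le1.05|T|$. If $\lambda_2(P)\ge\lambda$, output $P$ and remove it from $Y$. Otherwise replace $T$ by a nonempty subset of $P$ with $|T|\le|P|/2$ and $\partial T\le h|T|$, and try again. Each retry shrinks $T$.

To find this subset, approximate the two lowest eigenvectors. This gives a plane of functions supported in $P$ with Rayleigh quotient at most $2\lambda$. Rotating a function of the plane into its negative, we meet an $f\ne0$ whose positive and negative parts both have support of size at most $|P|/2$. One of the two parts has Rayleigh quotient at most $2\lambda$. By~\eqref{eq:cheeger}, one of its nonempty level sets $T$ has $\partial T\le2\sqrt{2\lambda|S|}\,|T|=h|T|$.

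Every boundary edge of an output set, or of the final $Y$, is a boundary edge of the initial $Y$ or of a set $T'$ that led to an output. There are at most $b=(2|S|C_{\eps'}\eta+2\eps')n$ such edges. So the final $Y$ has at most $b/h$ points, and the output sets with $\partial P>\eps|P|$ have at most $2b/\eps$ points in total. The other output sets are $\eps$-blocks by Lemma~\ref{lem:block}. It suffices to choose $\eps'$ and then $\eta$ small enough.
\end{proof}

\subsection{Symmetries}

Let $P$ be a system with $n$ points. For permutations of $P$, let $d$ be the normalized Hamming distance, which is invariant under multiplication on either side. Put
\[
\err(\psi)=|\{(x,s):xs\psi\ne x\psi s\}|/n.
\]
Then $\err(\psi^{-1})=\err(\psi)$ and $\err(\psi\psi')\le\err(\psi)+\err(\psi')$.

\begin{lemma}\label{lem:sym}
For every $\eps\in(0,1/10]$ there is an $\eta>0$ with the following property. If $P$ is itself an $\eta$-block and has at most $\eta n$ defects, then there are a group $Q$ with $|Q|\le4n$ and permutations $(\varphi_g)_{g\in Q}$ of $P$, with $\varphi_1$ the identity, such that
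\begin{enumerate}
\item[(i)] $d(\varphi_g\varphi_{g'},\varphi_{gg'})\le\eps$ for all $g,g'$;
\item[(ii)] $d(\varphi_g,\varphi_{g'})\ge1-\eps$ for $g\ne g'$;
\item[(iii)] every $\psi$ with $\err(\psi)\le\eta$ is within distance $\eps$ of some $\varphi_g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta=\min\{h/8,\eps/(7C)\}$ and $\eta\le\delta$. Call $\psi$ a \emph{symmetry} if $\err(\psi)\le\delta$. Given two permutations of error at most $2\delta$, colour each point according to whether they agree on it. At most $4\delta n$ edges are bichromatic. So their distance is either at most $\eps$, in which case we call them \emph{close}, or at least $1-\eps$. Closeness is therefore an equivalence relation on these permutations.

\begin{claim}
Every $\psi$ with $\err(\psi)\le2\delta$ is close to a symmetry.
\end{claim}
\begin{proof}
Let $S$ act diagonally on $P\times P$. The graph $T_\psi=\{(x,x\psi):x\in P\}$ has $\partial T_\psi=2n\,\err(\psi)\le hn/2$. Fix a small $\eps'$, and delete the at most $2C_{\eps'}\eta n$ pairs of $T_\psi$ that are not fixed by $Z_{\eps'}$. For small $\eta$, Lemma~\ref{lem:improve} applies to the rest. It gives a set $T'$ with $|T'\triangle T_\psi|\le0.06n$ and $\partial T'\le\eps'n$.

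Let $T''$ consist of the pairs of $T'$ that share neither their row nor their column with another pair of $T'$. Each element of $T'\triangle T_\psi$ keeps at most two pairs of $T_\psi$ out of $T''$, so $|T''\cap T_\psi|\ge0.88n$. Suppose that $\xi\in T''$ and $\xi a\in T'\setminus T''$ for a letter $a\in S\cup S^{-1}$. Some other pair $\zeta\in T'$ shares a row or column with $\xi a$. Then $\zeta a^{-1}$ shares a row or column with $\xi$, so it is outside $T'$. This yields a boundary edge of $T'$, and each such edge arises from at most two choices of $(\xi,a)$. Hence $\partial T''\le3\eps'n$.

The set $X\subseteq P$ of rows of $T''$ has $|X|\ge0.88n$ and $\partial X\le3\eps'n$. As $P$ is a block, $n-|X|\le C(3\eps'+\eta)n$. Extend $T''$ to a permutation $\psi'$. Then $\err(\psi')\le3\eps'+|S|C(3\eps'+\eta)\le\delta$ if $\eps'$ and $\eta$ are small. Since $d(\psi,\psi')\le0.12$, the two are close.
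\end{proof}

Let $Q$ be the set of classes of symmetries, with representatives $\varphi_g$ that include the identity. Define $gg'$ as the class of a symmetry close to $\varphi_g\varphi_{g'}$. The representatives of $(gg')g''$ and $g(g'g'')$ are both within $2\eps$ of $\varphi_g\varphi_{g'}\varphi_{g''}$, so they coincide. The class of $\varphi_g^{-1}$ is an inverse of $g$. Thus $Q$ is a group, and (i)--(iii) hold.

It remains to bound $|Q|$. For $\xi\in P\times P$, let $Q_\xi=\{g:\xi\in T_{\varphi_g}\}$. Order $Q$ uniformly at random. For each $g$, colour $x\in P$ by the first element of $Q_{(x,x\varphi_g)}$. Consider an edge $(x,s)$ not counted by $\err(\varphi_g)$, and let $\xi=(x,x\varphi_g)$. Then $g\in Q_\xi\cap Q_{\xi s}$, and the edge is bichromatic with probability $|Q_\xi\triangle Q_{\xi s}|/|Q_\xi\cup Q_{\xi s}|$. So the expected number of bichromatic edges in all $|Q|$ colourings together is at most
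\[
\delta n|Q|+\sum_{\xi,s}|Q_\xi\triangle Q_{\xi s}|=\delta n|Q|+\sum_g\partial T_{\varphi_g}\le3\delta n|Q|.
\]
For some order, at least half of the colourings have at most $6\delta n$ bichromatic edges. If the colouring of $g$ is one of them, then some colour $g'$ appears on more than $n/2$ points. There $\varphi_{g'}$ agrees with $\varphi_g$, so $g'=g$ by (ii). Hence $g$ is the first element of $Q_\xi$ for more than $n/2$ pairs $\xi$. There are only $n^2$ pairs, so $|Q|\le4n$.
\end{proof}

\subsection{The Labelling}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Choose $\eps_1,\eps_2,\eps_3,\eta$ in this order, each small in terms of $\eps$ and the earlier ones, with $\eta\le\eps_3\le\eps_2^2$. Let $k=\lceil1/\eps_1\rceil$. Constants in $O(\cdot)$ depend only on the presentations and $\kappa$.

Apply Lemma~\ref{lem:decomp} with $\eps_3$ to the $S'$-edges and to the $S_0$-edges, and make uncovered points singletons. This gives partitions $\cP$ and $\cP_0$. Only $O(\eps_3)n$ of the $S'$-edges join different parts of $\cP$, and the same holds for $S_0$ and $\cP_0$. Colour the parts of $\cP$ greedily with $k$ colours, so that at most a $1/k$ fraction of the $\Sigma$-edges between different parts is monochromatic. This defines $\alpha$. We obtain $\beta$ from $\cP_0$ in the same way. Then $O(\eps_3)n$ points are torn, and all but $O(\eps_1)n$ points are inner or excused. Call a part of $\cP_0$ \emph{small} if it has fewer than $2\mu(n)$ points.

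\begin{claim}
All but $O(\eps_1)n$ inner points lie in small parts.
\end{claim}
\begin{proof}
Call $x$ \emph{flawed} if it is a defect, or if $y$ and $ys'$ lie in different parts of $\cP$ for some $y\in\{x\}\cup xS$ and $s'\in S'$. There are $O(\eps_3)n$ flawed points. So all but $O(\eps_2)n$ points lie in blocks $P\in\cP$ with at most $\eps_2|P|$ flawed points.

Fix such a block and an $s\in S$. If $x\in P$ is not flawed and $s'\in S'$, then $xs's=xss'$ lies in the same part as $xs$. So colouring $x\in P$ according to whether $xs\in P$ gives $O(\eps_2)|P|$ bichromatic $S'$-edges. Hence $s$ keeps either all but $O(\eps_2)|P|$ points of $P$ inside $P$, or only $O(\eps_2)|P|$ of them. Call $P$ \emph{closed} if the first alternative holds for all $s\in S$. All but $O(\eps_2)n$ inner points lie in closed blocks.

Let $P$ be closed. Keep the edges inside $P$ with letters in $S\cup S'$, and complete them to permutations of $P$. This adds $O(\eps_2)|P|$ edges. The new system has $O(\eps_2)|P|$ defects and is an $\eps_3$-block for $S'$. Apply Lemma~\ref{lem:sym} to its $S'$-edges with parameter $\eps_1$. The commutators in $\cR$ show that each $s\in S$ has error $O(\eps_2)$, so it is within $\eps_1$ of some $\varphi_{\theta(s)}$. By (i), a word $r\in R$ acts within distance $3\ell\eps_1$ of $\varphi_{\theta(r)}$. It also acts within distance $O(\eps_2)$ of the identity, so $\theta(r)=1$ by (ii). Thus $\theta$ is a homomorphism from $G$ to a group of order at most $4n$, and $|H_\theta|\le\mu(n)$.

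For $x\in P$, let $\pi_x$ be the distribution of $x\varphi_g$ for uniform $g\in H_\theta$. For $s\in S_0$ we have $d(s\varphi_g,\varphi_{\theta(s)g})\le2\eps_1$. So the total variation distance between $\pi_x$ and $\pi_{xs}$ is at most $2\eps_1$ on average over $x$. By correlated sampling~\cite{KT02}, we can draw $y_x\sim\pi_x$ for all $x$ at once, so that $\Pr[y_x\ne y_{x'}]$ is at most twice the distance between $\pi_x$ and $\pi_{x'}$. Colour $x$ by $y_x$. For some outcome, $O(\eps_1)|P|$ of the $S_0$-edges are bichromatic. Every colour class has at most $\mu(n)$ points, because each $\varphi_g$ is a permutation.

Do this in every closed block, and give all other points one extra colour. In the original system, $O(\eps_1)n$ of the $S_0$-edges are bichromatic. So only $O(\eps_1)n$ points lie outside the largest colour class of their $\cP_0$-part. Consider a part that is not small. If its largest class has the extra colour, that class misses all its points from closed blocks. Otherwise that class misses at least half of the part. Hence only $O(\eps_1)n$ points of closed blocks lie in parts that are not small.
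\end{proof}

Whether an inner point passes depends only on the bits in its own $\cP_0$-part. In each small part, try all choices of $z$ and minimize the number of failing inner points. Choose $z$ arbitrarily elsewhere. By Lemma~\ref{lem:colours}, applied to an optimal labelling, the number of failing inner points in small parts is at most the minimum cost plus $W\eps_3n$. All other contributions to the cost are $O(\eps_1)n$.

The algorithm need not know $\mu(n)$. It can process the parts by increasing size, and stop once the number of inner points left is within the bound of the claim. Finally, if $\mu\equiv1$, the small parts are singletons. Setting $z(x)$ to the sign of $x$ makes all their inner points pass, so the total cost is $O(\eps_1)n$.
\end{proof}

\appendix

\section{Remark on Lemma~\ref{lem:improve}}\label{app}
We prove~\eqref{eq:compact} and show that $Z_\eps$ is computable. For a real unit vector $v$, inequality~\eqref{eq:compact} is a rational linear inequality in finitely many values of $\rho(u)=\langle uv,v\rangle$, where $u$ ranges over the free group on $S$. Enumerate the words that are trivial in $G$, as products of conjugates of relators and their inverses. For large $i$, consider the real functions $\rho$ on the words of length at most $2i$ such that
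\begin{itemize}
\item the matrix $(\rho(u^{-1}u'))$, indexed by the words of length at most $i$, is symmetric and positive semidefinite with unit diagonal;
\item $\rho=1$ on those of the first $i$ trivial words that lie in its domain;
\item $\rho$ violates the inequality.
\end{itemize}
Suppose that such a function exists for all large $i$. These functions are bounded by $1$, so a subsequence converges pointwise. The limit is positive definite and equals $1$ on all trivial words. In the associated unitary representation, the trivial words fix the cyclic unit vector $v$. They form a normal subgroup, so they also fix all translates of $v$. We thus have a representation of $G$ with $\|\cM^jv-v\|^2\ge\langle\cL v,v\rangle/\kappa+1/400$, which contradicts~\eqref{eq:T}.

So for some $i$ there is no such function, and we take the first $i$ trivial words as $Z_\eps$. For each $i$, the existence of $\rho$ is a first-order statement about real numbers, and is therefore decidable by Tarski's theorem. A search over $i$ computes $Z_\eps$, and with it $C_\eps$.

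\end{document}
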